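# LINEAR DECOMPOSITIONS OF NETWORKS: THE EXACT ORDER OF THE GAP BETWEEN BANDWIDTH AND LOCAL DENSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deterministic polynomial time algorithm is given which numbers the nodes of any graph with $n$ nodes and local density $D$ so that the bandwidth is

$$O\left(D\log n\left(1+\frac{\log (n/D)}{\log\log n}\right)\right).$$

For fixed $\varepsilon>0$ and $n^{\varepsilon}\le D\le n/\log n$, this bound is shown to be best possible to within a constant factor. Consequently the largest ratio of bandwidth to local density is $\Theta(\log^2 n/\log\log n)$. The algorithm approximates, within the same ratio, both the bandwidth and the narrowest linear decomposition of a network.

# PART I: BASIC IDEAS AND OVERVIEW

## 1. Introduction

The all pairs algorithm of Hu and Torres [H&T69] is fast on networks which can be cut into a long sequence of small blocks, each adjacent only to its neighbors in the sequence. Johnson [Joh73, Section 14.1] raised two questions about such linear decompositions. Does a sparse network have a good one? If so, can a good one be found efficiently?

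He answered the first question negatively, with a sparse network in which all nodes are within two edges of one another. His obstruction has a general form. A ball of radius $r$ meets at most $2r+1$ blocks, so a crowded ball forces a large block. The worst crowding is called the *local density*, and the least possible size of the largest block is, to within a constant factor, the *bandwidth*.

It remains to ask how small the blocks can be made when no ball is crowded. We settle the order of the worst case.

### 1.1 Summary of Main Results

1. Every graph with $n$ nodes and local density $D$ has a linear decomposition with blocks of size $O(D\log n\,(1+\log(n/D)/\log\log n))$. A deterministic algorithm finds it in polynomial time (Theorem 7.4).

2. Fix $\varepsilon>0$ and let $n^\varepsilon\le\Delta\le n/\log n$. The largest bandwidth among $n$-node graphs of local density at most $\Delta$ is
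$$\Theta\left(\Delta\,\frac{\log n\,\log(n/\Delta)}{\log\log n}\right),$$
with constants depending on $\varepsilon$. This order is attained with maximum degree four (Theorem 9.1).

3. The largest ratio of bandwidth to local density is $\Theta(\log^2n/\log\log n)$ (Corollary 9.2). The published upper bounds have exponent at least three, and the published lower bound is $\Omega(\log n)$. Linial [Lin02, Open Problem 2] asked whether the ratio is $O(\log n)$. It is not.

4. Bandwidth can be approximated within $O(\log^2n/\log\log n)$ in deterministic polynomial time (Corollary 9.3).

### 1.2 Organization

Sections 2 and 3 give definitions and earlier work. Part II develops the algorithm. Its two components appear in Sections 4 and 5, its statement in Section 6, and its analysis in Section 7. Part III constructs the extremal graphs and collects the consequences. References are in Part IV.

## 2. Preliminaries

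Weights and directions play no part in a linear decomposition, so we work with an undirected graph $G=(V,E)$ having $n$ nodes and at least one edge. Let $d$ be distance in $G$, and let $B(v,r)=\{u\mid d(v,u)\le r\}$. Logarithms are to base 2.

The *bandwidth* of a numbering of $V$ by $1,\dots,n$ is the largest difference between the numbers of adjacent nodes. Its minimum over all numberings is $\mathrm{bw}(G)$. The *local density* is

$$D=\max_{v\in V,\ r\ge1}\ |B(v,r)|/r .$$

Thus $2\le D\le n$. Since $|B(v,r)|\le 2r\,\mathrm{bw}(G)+1$, we have $D\le3\,\mathrm{bw}(G)$.

A *layering* is an ordered partition of $V$ in which every edge lies within a layer or joins consecutive layers. Its *width* is the size of its largest layer. A linear decomposition in the sense of [Joh73] is a layering with an odd number of layers, the even layers being the cutsets. Parity is repaired by merging two layers.

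Numbering the nodes layer by layer gives a bandwidth less than twice the width. Conversely, cutting a numbering of bandwidth $b$ into runs of $b$ nodes gives a layering of width $b$.

## 3. Bandwidth and Local Density: Some History and Interrelations

Erdős conjectured that $\mathrm{bw}(G)=O(D)$. Chvátalová [Chv80] disproved this with trees of bounded local density and bandwidth $\Omega(\log n)$; see also Chung and Seymour [C&S89]. Expanders give a ratio of the same order for a different reason [Lin02]. Our lower bound combines the two reasons. It uses nested intervals, as the tree examples do, to pile expanders on one another.

Feige [Fei00] proved that the ratio is $O(\log^3n\sqrt{\log n\log\log n})$ by means of volume respecting embeddings. Rao [Rao99] obtained $O(\log^3 n)$ for planar graphs, and optimal embeddings for general metrics were found in [KLMN05]. For caterpillars the ratio is $\Theta(\log n/\log\log n)$ [F&T09]. A recent account is given in [DDJ26].

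Feige's algorithm is randomized and runs in nearly linear time. Semidefinite programming improves the approximation ratio to $O(\log^3n\sqrt{\log\log n})$ [D&V01], and then to $O(\log^3n\,(\log\log n)^{1/4})$ [Lee09]. Gupta [Gup01] obtains $O(\log^{2.5}n)$ on trees. Approximation within any constant is NP-hard [DFU11].

Our algorithm uses no embedding. It treats the problem as one of scheduling with deadlines, and it borrows three known techniques:

- ball growing [Awe85], with shells of varying thickness as in Seymour [Sey95];
- an exponential potential in place of random choices [Rag88];
- fixed priority scheduling [L&L73] with a threshold for preemption [W&S99], analyzed through busy periods.

# PART II: THE DECOMPOSITION ALGORITHM

The algorithm grows a set $S$ from $\emptyset$ to $V$ while a clock runs. Each tick must bring all neighbors of $S$ into $S$. The nodes which join from one tick to the next form a layer.

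Between ticks we fill $S$ recursively, one ball at a time. The boundary of a ball cannot stand still while we work, but must advance at every tick. We call it a *front*. When a front approaches a crowded shell, the work in progress is interrupted and that shell is filled early. The difficulty is to keep few interruptions open at once without missing a deadline.

We may assume $n\ge2^{16}$. We may also assume that $G$ is connected, since $n$ and $D$ are used only as upper bounds and components can be laid end to end. Throughout Part II,

$$L=\log n,\quad Q=L^{1/4},\quad k=1+\lceil\log(n/D)\rceil,\quad K=1+\frac{k}{\log L},\quad \Gamma=1000\,DLK .$$

Our goal is width $O(\Gamma)$. Notice that $Q\ge2$, that $k\le2L$, and that $\Gamma/Q\ge768Dk$.

## 4. Covering a Set by Balls

Given $U\subseteq V$, centers $c_i$, and integers $a_i\ge0$ and $H_i\ge1$, write

$$U_1=U,\qquad U_{i+1}=U_i-B(c_i,a_i),\qquad M_i=U_i\cap B(c_i,a_i+H_i),\qquad r_i=|M_i|/H_i .$$

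We call $B(c_i,a_i)$ the *inner ball* and $r_i$ the *rate*.

**(4.1) LEMMA.** *Let $\Gamma\le s\le n$ and $|U|\le s$. In polynomial time one can find a sequence of inner balls covering $U$ such that*

*(i) $s/(48DL)\le H_i\le n/D$;*

*(ii) each $M_i$ is nonempty, $\sum|M_i|\le2|U|$, and $\sum r_i\le96DL$;*

*(iii) the sequence begins with at most $Q$ "heavy" balls, for which $|M_i|\le s/2$ and $r_i\le96D$, and the remaining balls are "light", with $|M_i|\le s/Q$ and $r_i\le96D/\sqrt Q$.*

*Proof:* Let $R=s/(4D)$ and

$$w(z)=\left\lfloor\frac{\sqrt{sz}+s/L}{24D}\right\rfloor\ \ge\ \frac{\sqrt{sz}+s/L}{48D}.$$

If some $c\in U_i$ has $|U_i\cap B(c,R)|\ge s/Q$, take it as center, start with $a=\lfloor R\rfloor$, and call the ball heavy. Otherwise take any $c\in U_i$, start with $a=0$, and call the ball light. Since $U_i$ shrinks, the heavy balls come first. There are at most $Q$ of them.

Put $z=|U_i\cap B(c,a)|$. If $|U_i\cap B(c,a+w(z))|\le2z$, stop with $a_i=a$ and $H_i=w(z)$. If not, add $w(z)$ to $a$ and repeat.

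The successive values of $z$ more than double and lie between $1$ and $s$. The corresponding values of $w(z)$ therefore sum to at most $(3.5s+2s)/(24D)\le R$. This gives (i). It also shows that a heavy $M_i$ lies within distance $2R$ of its center, so $|M_i|\le2RD=s/2$. A light $M_i$ lies within distance $R$, so $|M_i|<s/Q$.

If $z_i$ is the final value of $z$, then $|M_i|\le2z_i$ and

$$r_i\le96D\min\left(\sqrt{z_i/s},\ Lz_i/s\right).$$

The remaining claims follow from $\sum z_i=|U|\le s$, and from $z_i<s/Q$ for light balls. □

## 5. Fronts

Fix one ball of Lemma 4.1 and omit its index. Put

$$h(v)=d(c,v)-a,\qquad \theta=8kr .$$

The integers $1,\dots,H$ are *positions*. The *mass* of a set of positions is the number of $v\in M$ with $h(v)$ in the set. A position has average mass at most $r$, but individual positions may be very crowded. We need a timetable which passes over these.

### 5.1 Plans

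A *plan* is an ordered binary tree whose vertices we call *segments*. Each segment $\sigma$ has a level $j(\sigma)$, an interval $I(\sigma)$ of positions of mass at most $\theta2^{j(\sigma)}$, and an interval $T(\sigma)$ of integer times. Segments are of two kinds.

- A *leaf* has level $0$ and an increasing bijection $p:I(\sigma)\to T(\sigma)$.
- A *switch* has children $\sigma_0,\sigma_1$ of lower level. Their position intervals lie in $I(\sigma)$, and $I(\sigma_0)$ wholly precedes $I(\sigma_1)$. The interval $T(\sigma_0)$ is an initial part of $T(\sigma)$, and $T(\sigma_1)$ is a final part. These two parts share exactly $2^{j(\sigma)}$ times, called the *window* of $\sigma$.

The *duration* of a plan is $|T(\mathrm{root})|$. Every time in $T(\sigma)$ equals $p(x)$ for some leaf position $x$ below $\sigma$.

**(5.1) LEMMA.** *There is a plan with levels at most $k$ and duration at least $H/2$.*

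*Proof:* We show that an interval $I$ of mass at most $\theta2^j$ has a plan of level at most $j$ and duration at least $|I|-j2^{j+1}$. If $j=0$ or $I$ is empty, use a leaf.

Otherwise delete a median position, leaving two intervals each of mass at most $\theta2^{j-1}$. Let their plans have durations $d_0$ and $d_1$. If both durations are at least $2^j$, translate the times so that the plans overlap in $2^j$ times, and join them by a switch of level $j$. If not, keep only the longer plan. In either case the duration is at least

$$d_0+d_1-2^j\ \ge\ |I|-1-2(j-1)2^j-2^j\ \ge\ |I|-j2^{j+1}.$$

Apply this to $\{1,\dots,H\}$ with the least $j\ge0$ such that $\theta2^j\ge|M|$. If $j>0$, then $2^j<H/(4k)$. Hence $j\le\log H\le k$ and $j2^{j+1}\le H/2$. □

For a position $z$ in no leaf, let $p(z)$ be the value of $p$ at the nearest leaf position preceding $z$. If there is none, $p(z)$ is undefined, and any condition on it is taken to be false.

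**(5.2) LEMMA.** *If $x\le z\le y$, where $x$ and $y$ are leaf positions below a switch of level $j$, then $p(x)-2^j\le p(z)\le p(y)+2^j$.*

*Proof:* We may replace $z$ by the last leaf position not exceeding it, which lies below the same switch. It suffices to show that $p(x')-2^j\le p(y')$ for any leaf positions $x'<y'$ below this switch.

Within one leaf this is clear. Otherwise let $\sigma$ be the switch separating $x'$ from $y'$. Then $p(x')$ is at most the last time of the window of $\sigma$, and $p(y')$ is at least the first. □

For a switch $\sigma$ of level $j$, define

$$U(\sigma)=\{v\in M\mid h(v)\in I(\sigma)\text{ and }p(h(v))\text{ is within }2^j\text{ of the window of }\sigma\}.$$

Then $|U(\sigma)|\le\theta2^j\le768Dk\,2^j\le2^j\Gamma/Q$.

### 5.2 Loads

A *front* $F$ consists of a ball and its plan. The times of the plan are translated so that the clock time at which $F$ is created is one of its first $\lceil H/4\rceil$ times. The *load* of $F$ at time $t$ and level $j$ is

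$$\ell_F(t,j)=\min\Big(\theta,\ 2^{-j}\,\big|\{v\in M\mid |p(h(v))-t|\le3\cdot2^j\}\big|\Big).$$

For fixed $t$ and $j$, a given node is counted under at most $7\cdot2^j$ translations. Averaging over the $\lceil H/4\rceil$ permitted translations therefore gives

**(5.3)** $\qquad\text{average of }\ell_F(t,j)\ \le\ 28r .$

The algorithm chooses translations by means of the potential

$$\Phi=\sum_{0\le t\le n/D}\ \sum_{0\le j\le k}\exp\Big(\lambda\sum_F\ell_F(t,j)\Big),\qquad\lambda=\frac{\ln Q}{1536\,DL}.$$

The innermost sum is over the *live* fronts, those which have been created and not yet discarded.

## 6. The Algorithm

### 6.1 Jobs, Tracks, and the Set S

The algorithm maintains a clock $t$ and a stack of *jobs*. A job $J$ has a node set $U(J)$ and a *size* $s(J)\ge|U(J)|$.

If $s(J)\ge\Gamma$, the job is supplied with the balls given by Lemma 4.1, and it *opens* them in order. Opening the $i$th ball creates a front, owned by $J$, and a *subjob* with node set $M_i$. A job may also be created for a switch. Each job other than the first is either a subjob or a *switch job*.

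A live front carries one or more *tracks*. A track is a marker on a leaf position $x$ with $p(x)=t$. A switch $\sigma$ is *current* if $t$ is in its window and some track lies below $\sigma_0$. It is *pending* if, in addition, no track lies below $\sigma_1$.

The set $S$ is defined by an expression in min and max, whose subexpressions are functions on $V$.

- A leaf with a track at $x$ has the function $e=h-x$.
- A switch with tracks below just one child has the function of that child.
- A switch $\sigma$ with tracks below both children will always have a job $J_\sigma$ on the stack. Its function is
$$e(\sigma)=\min\big(e(\sigma_0),\ \max(e(\sigma_1),e(J_\sigma))\big).$$
- A front has the function of the root of its plan.
- A job $J$ which has opened fronts $F_1,\dots,F_i$ has the function $e(J)=\min(e(F_1),\dots,e(F_i))$, the empty minimum being $+\infty$. While its $i$th subjob $J'$ is on the stack, the last term is replaced by $\max(e(F_i),e(J'))$.

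Let $\psi$ be the function of the bottom job, or $-\infty$ once that job has been closed. Define

$$S=\{v\mid\psi(v)\le0\}.$$

Thus a subjob gradually admits the nodes behind its front. A switch job gradually admits the nodes between a lower track and a higher one, after which the lower track is no longer needed.

### 6.2 Statement of the Algorithm

The quota $\Lambda$ is a constant multiple of $\Gamma$, to be fixed after Lemma 7.1.

**(6.1) ALGORITHM LD: Linear Decomposition**

(1) [Initialize] Set $t:=0$. Push a job with node set $V$ and size $n$.

(2) [Work] Repeat the following until the stack is empty, or until at least $\Lambda$ nodes have joined $S$ in this execution of Step (2). Let $J$ be the top job, and perform the first action which applies.

> (2a) [Interrupt] If some pending switch has a level $j$ with $2^j\Gamma\le s(J)$, choose such a switch $\sigma$ of least level $j$. Put a track on the highest leaf position $x$ below $\sigma_1$ with $p(x)=t$. Push a job $J_\sigma$ with node set $U(\sigma)$ and size $2^j\Gamma/Q$.
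>
> (2b) [Close] If $s(J)<\Gamma$, or if $J$ has opened all its balls, pop $J$ and discard its fronts. If $J=J_\sigma$, remove the tracks below $\sigma_0$.
>
> (2c) [Open] Create the front of the next ball of $J$, say the $i$th, using the translation which minimizes $\Phi$. Put a track on its highest leaf position $x$ with $p(x)=t$. Push a subjob with node set $M_i$ and size $|M_i|$.

(3) [Tick] Reached only if the stack is not empty; otherwise stop. Set $t:=t+1$, move every track to the next position, and go to Step (2).

Layer $t$ consists of the nodes which join $S$ at the tick to time $t$ or in the following execution of Step (2).

A tick is *legal* if every track remains in its leaf. The lemmas through Lemma 7.2 concern an execution in which all completed ticks have been legal. Lemma 7.3 then shows that there is no first illegal tick.

### 6.3 Invariants

**(6.2) LEMMA.** *Each job on the stack has at most half the size of the job beneath it. At most $k$ jobs on the stack own fronts, at most $4K$ have opened a light ball, and at most $4K$ are switch jobs.*

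*Proof:* A subjob has at most half the size of its parent. A switch job has at most $1/Q$ of the size of the job beneath it. Nothing is pushed on a job of size less than $\Gamma$, and such a job owns no fronts. Hence at most $1+\log(n/\Gamma)\le k$ jobs own fronts.

Similarly, the size falls by a factor of $Q$ or more at no more than $1+k/\log Q\le4K-1$ places in the stack. There is such a fall just beneath every switch job.

Now suppose that a job has opened a light ball and is not on top. The job directly above it is a switch job or, since heavy balls come first, the subjob of a light ball. So there is such a fall just above it. □

**(6.3) LEMMA.**

*(i) Tracks lie below both children of a switch exactly when its job is on the stack. When that job is closed, just one track lies below each child.*

*(ii) A front has one more track than it has switch jobs on the stack.*

*(iii) A switch can become current only at the tick which brings $t$ to the first time of its window.*

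*Proof:* Let $\sigma'$ be a switch below $\sigma$. While $J_{\sigma'}$ is on the stack, the top job has size less than $2^{j(\sigma)}\Gamma$, so $J_\sigma$ cannot be pushed. It follows that when $J_\sigma$ is closed, no switch below $\sigma$ has a job on the stack.

Likewise, when any job is closed, no switch of its fronts has a job on the stack, since such a job would lie above it. Parts (i) and (ii) now follow by induction on the actions performed.

For (iii), a legal tick moves no track out of its leaf, so we need only examine the creation of a track. The new track takes the highest available position below some segment $\rho$, which is a root or the second child of a switch. Suppose that $\sigma$ equals $\rho$ or lies below it, and has $t$ in its window. Then $\sigma_1$ offers a position, so the new track is not below $\sigma_0$. For a switch above $\rho$, the presence of a track below its first child is unchanged. □

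**(6.4) LEMMA.** *The function $\psi$ is identically $+\infty$, or is identically $-\infty$, or changes by at most $1$ along each edge. Step (2) never increases $\psi$, and a tick lowers it by $1$.*

*Proof:* The first property holds for each $h-x$ and is preserved by min and max. A tick lowers every $h-x$ by $1$.

Actions (2a) and (2c) leave $\psi$ unchanged, because a new job has the function $+\infty$. Action (2b) has the effect of replacing $e(J)$ by $-\infty$. For a subjob this is immediate. For a switch job it follows from Lemma 6.3(i), since $\min(h-x,h-y)=h-y$ when $x<y$. □

Say that $v$ *depends on* a subexpression if substituting $-\infty$ and $+\infty$ for it gives different answers to the question whether $v\in S$. In that case $v$ depends on every enclosing subexpression. Moreover, along the path from the subexpression to the root, the other arguments of each min are positive at $v$, and those of each max are nonpositive.

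We regard a tick as moving the tracks one at a time.

**(6.5) LEMMA.** *The following hold between actions and also in the course of a legal tick.*

*(i) If $v$ depends on $e(J)$, then $v\in U(J)$.*

*(ii) If $v$ depends on $e(F)$, and $h(v)\le H$ for the front $F$, then $v$ is in the set $M$ of $F$.*

*Proof:* The function of a segment lies between the functions $h-x$ of its lowest and highest tracks. In particular, $e(F)$ is nonpositive on the inner ball of $F$, and positive where $h>H$.

We use induction from the bottom of the stack, where (i) is trivial. Suppose that (i) holds for $J$, and that $v$ depends on its $i$th front. Then $v\in U(J)$, and the earlier fronts of $J$ are positive at $v$. So $v$ is in none of their inner balls. This proves (ii) for the fronts of $J$.

If $v$ depends on the $i$th subjob of $J$, the same argument applies, and in addition $e(F_i)(v)\le0$. Hence $v\in M_i$.

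Finally, let $v$ depend on $e(J_\sigma)$, where $\sigma$ belongs to a front of $J$. Then $e(\sigma_0)(v)>0$ and $e(\sigma_1)(v)\le0$. Thus $x<h(v)\le y$ for some track $x$ below $\sigma_0$ and some track $y$ below $\sigma_1$. By (ii), $v\in M$.

Both children carry tracks, so the clock is in the window of $\sigma$. During a legal tick this is true of both the old time and the new. Hence $p(x)$ and $p(y)$ lie in the window, and Lemma 5.2 gives $v\in U(\sigma)$. □

**(6.6) COROLLARY.** *In Step (2), nodes join $S$ only when a job $J$ of size less than $\Gamma$ is closed, and these nodes belong to $U(J)$. A node which joins when a track moves to position $x$ belongs to the set $M$ of that track's front and has $h(v)=x$.*

*Proof:* A node which joins $S$ depends on the subexpression being changed, so Lemma 6.5 applies. If a job has opened all its balls, its function is already nonpositive on all of $U(J)$, so closing it admits nothing. □

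## 7. Analysis

### 7.1 The Total Load

Let $u_F$ be the number of tracks of the front $F$.

**(7.1) LEMMA.** *There is an absolute constant $C$, independent of $\Lambda$, such that between any two actions, for all $0\le t\le n/D$ and $0\le j\le k$,*

$$\sum_{F\text{ live}}\big(\ell_F(t,j)+(u_F-1)\theta_F\big)\le C\Gamma .$$

*Proof:* By Lemmas 6.2 and 6.3, $\sum(u_F-1)\theta_F\le4K\cdot768Dk=O(\Gamma)$.

For $0\le x\le\theta$ we have $e^{\lambda x}\le1+\lambda xe^{\lambda\theta}$. By (5.3), the best translation of a new front $F$ therefore multiplies $\Phi$ by at most

$$\exp\big(28\lambda r_Fe^{\lambda\theta_F}\big).$$

Fronts are created and discarded only by the top job. Hence, for each live front, the fronts which were live at its creation are exactly the older fronts which are live now. With no fronts, $\Phi\le4^k$. Bounding one term of $\Phi$ by the whole and taking logarithms gives

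$$\sum_F\ell_F(t,j)\ \le\ \frac{k\ln4}{\lambda}+28\sum_Fr_Fe^{\lambda\theta_F}.$$

The first term on the right is $O(DLk/\log L)=O(\Gamma)$.

A heavy front has $\theta\le1536DL$, so $e^{\lambda\theta}\le Q$. At most $kQ$ heavy fronts are live. Their contribution to the last sum is at most $96DkQ^2=96Dk\sqrt L=O(\Gamma)$.

A light front has $\theta\le1536DL/\sqrt Q$, so $e^{\lambda\theta}\le Q^{1/\sqrt Q}\le3$. At most $4K$ jobs own light fronts, and the rates of each job sum to at most $96DL$. The light fronts therefore contribute $O(DLK)=O(\Gamma)$. □

We now fix $\Lambda=(C+2)\Gamma$. Every tick is preceded by the entry of at least $\Lambda$ new nodes, so the clock never exceeds $n/\Lambda\le n/D$.

### 7.2 Deadlines

Fix $0\le j\le k$ and put $\tau=2^j$. Call a job *big* if its size is at least $\tau\Gamma$. Call a state *$j$-calm* if the top job is big and no switch of level at most $j$ is pending. The state before Step (1) is also counted as $j$-calm.

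**(7.2) LEMMA.** *Starting from a $j$-calm state, at most $\tau$ ticks are attempted before another $j$-calm state is reached.*

*Proof:* Suppose that a $(\tau+1)$st tick is attempted. Let $t_0$ be the clock time in the calm state. Let $\Sigma$ be the state following the next action, which may be a tick. In $\Sigma$ all jobs are big, except perhaps one job $J_0$ which has just been pushed.

Consider the states from $\Sigma$ up to the offending attempt. None of them is calm. If the top job is big, some switch of level at most $j$ is pending, and the next action of Step (2) starts a switch of level at most $j$. If the top job is not big, only switches of level less than $j$ can be started. So during this period no big job opens a ball or is closed, and every switch started has level at most $j$.

The node set of a subjob is contained in that of its parent. The node set of a switch job is contained in that of the owner of its front. By Corollary 6.6, every node admitted by Step (2) in this period therefore lies in one of the following:

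(a) $U(J_0)$, where $J_0$ is not big;

(b) $U(\sigma)$, where $\sigma$ is a switch of level at most $j$, started in this period, on a front $F$ which is live in $\Sigma$.

There are fewer than $\tau\Gamma$ nodes of type (a). We bound the nodes of type (b) for a given $F$ in two ways.

First, $\sigma$ is started at a time in $[t_0,t_0+\tau]$, and this time is in its window. So every $v\in U(\sigma)$ has $|p(h(v))-t_0|\le3\tau$.

Second, for each of the $u_F$ tracks of $F$ in $\Sigma$, take the highest segment of level at most $j$ which contains it. Legal ticks and switches of level at most $j$ keep all tracks within these segments. Every such $\sigma$ therefore lies within one of them. Their total mass is at most $u_F\theta_F\tau$.

Since $\min(u\theta,y)\le\min(\theta,y)+(u-1)\theta$, the number of nodes of type (b) belonging to $F$ is at most

$$\tau\big(\ell_F(t_0,j)+(u_F-1)\theta_F\big).$$

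By Lemma 7.1, Step (2) admits fewer than $(C+1)\tau\Gamma<\tau\Lambda$ nodes in the whole period. But $\tau$ complete executions of Step (2) lie between the first attempted tick and the $(\tau+1)$st. Each admits at least $\Lambda$ nodes, a contradiction. □

**(7.3) LEMMA.** *Every tick is legal.*

*Proof:* Consider the first illegal attempt, made at time $t$. Some track is at the last position of its leaf. Ascend from this leaf for as long as the segment reached is a second child. All the segments visited have last time $t$. There are two cases.

*Case 1: the ascent stops at the first child of a switch $\sigma$, of level $j$.* Then $\sigma$ is current, and $t$ is the last time of its window. By Lemma 6.3(iii), $\sigma$ has been current ever since the tick to time $t-2^j+1$.

Throughout that interval, either $\sigma$ was pending or its job, of size less than $2^j\Gamma$, was on the stack. So no state in the interval was $j$-calm. Counting that tick and the illegal one, there have been $2^j+1$ attempts. This contradicts Lemma 7.2.

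*Case 2: the ascent reaches the root.* Let the owner of the front have size $s\ge\Gamma$, and let $j$ be least such that $2^j\Gamma>s$. Then $2^j\le2s/\Gamma\le n/D$, so $j\le k$. No state has been $j$-calm since the owner was pushed.

The plan has duration at least $H/2$, and the front began at one of its first $\lceil H/4\rceil$ times. The number of attempts since its creation is therefore at least

$$\frac H4\ \ge\ \frac{s}{192DL}\ >\ \frac{2s}{\Gamma}\ \ge\ 2^j .$$

This again contradicts Lemma 7.2. □

### 7.3 Width and Running Time

**(7.4) THEOREM.** *For any graph with $n\ge4$ nodes and local density $D\ge2$, a layering of width*

$$O\left(D\log n\left(1+\frac{\log(n/D)}{\log\log n}\right)\right)$$

*can be found in deterministic polynomial time. The same bound holds for $\mathrm{bw}(G)$.*

*Proof:* We apply Algorithm LD. By Lemma 6.4, $S$ never shrinks, and it equals $V$ when the stack is empty. If $\psi(u)\le0$ just before a tick and $v$ is adjacent to $u$, then $\psi(v)\le0$ just after it. Hence the layers form a layering.

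Consider the tick to time $t$. By Corollary 6.6, a node which joins through the front $F$ belongs to its set $M$, and lies at the new position of one of its tracks. Each such position is in a leaf, so it has mass at most $\theta_F$, and it has $p$-value $t$. The number of these nodes is thus at most $\ell_F(t,0)+(u_F-1)\theta_F$.

By Lemma 7.1, the tick admits at most $C\Gamma$ nodes in all. The following execution of Step (2) admits fewer than $\Lambda+\Gamma$. The width is $O(\Gamma)$, as claimed.

It remains to bound the time. The density $D$ is found by breadth first search from each node. By Lemma 4.1(ii), the descendant subjobs at depth $i$ of any one job have nonempty sets of total size at most $2^in$. Their depth is at most $L+1$, so there are $O(n^2)$ of them.

By Lemma 6.2, at most $2n$ fronts are live at once, and each has at most $n$ switches. A switch is started at most once, and only after a tick has made it current. There are at most $n$ ticks, so there are $O(n^3)$ switch jobs.

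Thus there are polynomially many actions, and each takes polynomial time. It is enough to minimize $\Phi$ within a factor $1+1/n$. This changes the bound on $\Phi$ in Lemma 7.1 by at most $(1+1/n)^{2n}=O(1)$, which is absorbed in $C$. □

# PART III: OPTIMALITY

## 8. Networks with Large Bandwidth

There is an absolute constant $\gamma>0$ such that, for every large even $N$, some cubic graph on $N$ nodes has at least $\gamma|A|$ edges leaving each set $A$ of at most $N/2$ nodes [Bol88]. Such a graph has diameter $O(\log N)$.

Let $X_\ell$ be obtained from it by replacing every edge with a path of $\ell$ edges. Then $X_\ell$ has between $N\ell$ and $3N\ell/2$ nodes, and its diameter is $O(\ell\log N)$.

**(8.1) LEMMA.**

*(i) A ball of radius $r\ge1$ in $X_\ell$ has $O(rN/\log N)$ nodes. If $r<\ell$, it has $O(r)$ nodes.*

*(ii) If the nodes of $X_\ell$ are divided into two parts, each containing at least a third of them, then $\Omega(N)$ edges join the parts.*

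*Proof:* A ball meets $O(2^{r/\ell})$ of the paths, each in $O(r)$ nodes. This proves (i) for $r<(\ell/2)\log N$. For larger $r$, the whole graph has at most $3rN/\log N$ nodes.

For (ii), let $f$ edges cross. Let $A$ be a part containing $a\le N/2$ of the original nodes. Then $f\ge\gamma a$. A path which meets $A$ either has an end in $A$ or contains a crossing edge. Hence

$$N\ell/3\ \le\ |A|\ \le\ (3a+f)\ell\ \le\ (3/\gamma+1)f\ell .\qquad □$$

**(8.2) THEOREM.** *For all sufficiently large $n$ and even $N\le n$ with $N$ sufficiently large, there is a connected graph with $n$ nodes, maximum degree at most four, local density $O(N/\log N+\log n)$, and bandwidth*

$$\Omega\left(N\left(1+\frac{\log(n/N)}{\log\log n}\right)\right).$$

*Proof:* It suffices to use at most $n$ nodes. We can then attach a pendant path at a node of degree at most three. This adds $O(1)$ to the density and does not decrease the bandwidth.

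In this proof let $L=\lceil\log n\rceil$, $P=L^6$, and $m=\lfloor\log(n/N)/\log P\rfloor$. If $m=0$, use $X_1$. Its bandwidth is $\Omega(N)$, by Lemma 8.1(ii) applied to the middle of a numbering. Suppose now that $m\ge1$.

*Construction.* Take a path with $P^m$ nodes, called the *spine*. For $1\le i\le m$, put $\ell_i=P^{i-1}$ and $g_i=\ell_iL^2$. To every spine node whose index is congruent to $i$ modulo $g_i$, join a separate copy of $X_{\ell_i}$ by one edge. Call this a copy of *rank* $i$.

Different ranks use different residues modulo $L^2$, so the maximum degree is four. The copies of each rank contain between $NP^m/L^2$ and $3NP^m/(2L^2)$ nodes in all. Hence the graph has at most $NP^m\le n$ nodes.

*Density.* A ball of radius $r$ contains $O(r)$ spine nodes and meets at most $2r/g_i+2$ copies of rank $i$. The ranks fall into three groups.

- Each rank with $g_i\le r$ contributes $O(rN/L^2)$ nodes, for a total of $O(rN/L)$.
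- Each rank with $r<\ell_i$ contributes $O(r)$ nodes by Lemma 8.1(i), for a total of $O(rL)$.
- At most one rank has $\ell_i\le r<g_i$, and it contributes $O(rN/\log N)$ nodes.

This proves the bound on the density.

*Bandwidth.* Consider a numbering of bandwidth $b$. We may assume $b\le NL$, since $m\le L$. For large $n$, every spine node has an entire copy of rank $i$ within distance $2g_i$, and every node is within distance $2g_m$ of the spine.

Let $I_{m+1}$ be the interval between the least and greatest numbers given to spine nodes. The graph has at least $N\ell_mL^4$ nodes, and $4bg_m\le4N\ell_mL^3$. So $I_{m+1}$ has length at least $N\ell_mL^4/2$. Every point of $I_{m+1}$ is within $b$ of the number of some spine node.

Suppose that we have an interval $I_{i+1}\subseteq I_{m+1}$ of length at least $N\ell_iL^4/2$. Take a spine node numbered within $b$ of its midpoint, and a copy of rank $i$ within distance $2g_i$ of that node. All numbers in this copy are within

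$$b(2g_i+1)\le3N\ell_iL^3$$

of the midpoint, and so lie in $I_{i+1}$.

Let $I_i\subseteq I_{i+1}$ be the interval of half-integers which have at least a third of this copy on each side. It is nonempty, and its length is at least $N\ell_i/3-2$. For $i\ge2$ this is at least $N\ell_{i-1}L^4/2$, so the process continues down to $I_1$.

Take a half-integer in $I_1$. By Lemma 8.1(ii), it is crossed by $\Omega(N)$ edges in each of $m$ disjoint copies. Every crossing edge has an end among the $b$ preceding nodes, and the degrees are at most four. Hence $4b=\Omega(Nm)$. □

## 9. Results Summarized

**(9.1) THEOREM.** *Fix $\varepsilon>0$. For large $n$ and $n^\varepsilon\le\Delta\le n/\log n$, the largest bandwidth of an $n$-node graph with local density at most $\Delta$ is*

$$\Theta\big(\Delta\log n\,\log(n/\Delta)/\log\log n\big).$$

*The constants depend only on $\varepsilon$, and the order is attained by graphs of maximum degree four.*

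*Proof:* For the upper bound, run Algorithm LD with $\Delta$ in place of $D$, and note that $\log(n/\Delta)\ge\log\log n$.

For the lower bound, apply Theorem 8.2 with $N$ an even integer nearest to $c\Delta\log n$, where $c>0$ is small in terms of $\varepsilon$. The density is then at most $\Delta$, and $\log(n/N)\ge\log(n/\Delta)-\log\log n$. □

**(9.2) COROLLARY.** *The maximum of $\mathrm{bw}(G)/D$ over graphs with $n$ nodes is $\Theta(\log^2n/\log\log n)$.*

*Proof:* Use Theorem 7.4 for the upper bound, and Theorem 9.1 with $\Delta=\sqrt n$ for the lower bound. □

**(9.3) COROLLARY.** *Bandwidth, and the least width of a linear decomposition, can be approximated within $O(\log^2n/\log\log n)$ in deterministic polynomial time.*

*Proof:* Both quantities are $\Omega(D)$ by Section 2. Apply Theorem 7.4. □

The upper bound also improves the $O(\sqrt n\log^2n)$ bound in the planar structure theorem of [DDJ26].

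**(9.4) COROLLARY.** *Every planar graph with $n$ nodes has a set $Z$ such that both $|Z|$ and $\mathrm{bw}(G-Z)$ are $O\big(\sqrt n\,\log^{3/2}n/\sqrt{\log\log n}\big)$.*

*Proof:* Lemma 14 of [DDJ26] states that, for any $\delta\ge1$, one can delete $O(n\log n/\delta)$ nodes from a planar graph so that every ball of radius $r$ in what remains has at most $1+\delta r$ nodes. Take $\delta=\sqrt{n\log\log n/\log n}$ and apply Theorem 7.4. □

Two matters are left open. First, we have proved optimality only for $D\ge n^\varepsilon$. Better bounds may hold for smaller densities, or for special classes such as planar graphs. Second, Johnson suggested $O(n^2)$ operations as a goal for finding a decomposition, and we have proved only a polynomial bound. Feige's algorithm is faster on sparse graphs, with a weaker guarantee on the width.

# PART IV
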